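# FIXED-RANK SKETCHING FOR DYNAMIC OPTIMIZATION WHEN ONLY THE OPTIMAL STATE HAS LOW RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized sketching saves memory in adjoint computations by replacing the state trajectory with a rank-$k$ approximation. Existing guarantees need this approximation to be accurate at the controls that the optimizer visits. This paper asks what happens when only the optimal state is known to have low rank $r$. Consider a linear-quadratic tracking problem, and let $\kappa$ be the squared norm of the control-to-state map divided by the control penalty. Let $k\ge 2r+1$ and $c_\star=(51\sqrt{17}-107)/16\approx 6.45$. We prove that sketched gradient descent with a small step converges linearly in mean square to the exact solution if $\kappa<c_\star(k-r-1)/r$. For every $\kappa>1+c_\star k/r$, we construct a problem on which the expected sketched gradient vanishes at a wrong control. For time-invariant parabolic problems with distributed control, the sketch need only grow like the inverse fourth root of the penalty. We then show that one exact snapshot, taken at a random time, removes the threshold. With this snapshot and $k=2r+1$, an accelerated method converges linearly on every unconstrained linear-quadratic tracking problem, up to an expected optimality gap of half the squared error of the best rank-$r$ approximation of the optimal state. A similar correction applies to a class of strongly convex problems with nonlinear dynamics.

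**Key words.** PDE-constrained optimization, sketching, adjoint equation, low-rank approximation, stochastic gradient method

**AMS subject classifications.** 49M37, 49N10, 65F55, 68W20

## 1. Introduction.

In this paper, we ask how large a sketch of the state must be when the optimal state is compressible but other states need not be. Our main model is the linear-quadratic problem

$$\begin{aligned}&\underset{Z\in\mathcal C}{\text{minimize}}&&\frac12\sum_{n=1}^N\|u_n-w_n\|^2+\frac\alpha2\sum_{n=1}^N\|z_n\|^2\\&\text{subject to}&&u_n=A_nu_{n-1}+B_nz_n+b_n,\quad n=1,\dots,N.\end{aligned}\tag{1.1}$$

Here $Z=[z_1\cdots z_N]\in\mathbb R^{m\times N}$ is the control, $U=[u_1\cdots u_N]\in\mathbb R^{M\times N}$ is the state, and $W=[w_1\cdots w_N]$ is a target. The initial state $u_0$ is given, $\alpha>0$, and $\mathcal C$ is nonempty, closed, and convex.

The adjoint equation reads $U$ backward in time, and storing $U$ is the bottleneck when $M\gg m$. Muthukumar, Kouri, and Udell [13] replace $U$ with a rank-$k$ approximation that is built during the forward solve and occupies $\mathcal O(k(M+N))$ numbers.

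**1.1. Rank along the path versus rank at the solution.** Two methods are proposed in [13]. The fixed-rank method has a known memory cost, but its gradient error is bounded in terms of the singular values of the current state. It is therefore recommended there for problems in which every control produces a compressible state. The adaptive method converges without this hypothesis, but it may increase the rank until the sketch is as large as the trajectory. Its extensions to nonsmooth problems [2, 3] also adapt the rank to the current iterate.

Yet the purpose of a control is often to simplify the state, for example by holding it near an equilibrium. One would then like to pay only for the rank of the solution.

Other memory reduction techniques do not provide this. With a fixed number of checkpoints, the recomputation per time step in binomial checkpointing grows with $N$ [8]. Random probing [11] and randomized automatic differentiation [15] give unbiased gradients, but their noise need not vanish at a low-rank solution. Dynamical low-rank methods [4, 7] compress each individual state, which is a different notion of rank.

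Complexity bounds in terms of the solution rank are familiar in matrix optimization. The sketched conditional gradient method of [18] has this kind of storage bound. The method of [1] converges linearly using truncated singular value decompositions at the solution rank. Iterative thresholding needs a rank larger by a factor proportional to the condition number [10]. In those settings, the matrix is the decision variable. In (1.1), it is the output of a simulation and is seen once per iteration, one column at a time.

**1.2. Thresholds and their removal.** Suppose that the optimal state has rank at most $r$ and that $k\ge2r+1$. Section 2 defines two condition numbers: $\kappa$, which measures the size of the control-to-state map, and $\kappa_1\ge\kappa$, which also measures its regularity in time. We obtain the following results.

1. Gradient descent with the unmodified sketch of [13] converges to the exact solution if $k>r+1+r\kappa/c_\star$, and it can fail if $k<r(\kappa-1)/c_\star$ (Theorems 4.1 and 4.2). The worst-case sketch size is thus $r\kappa/c_\star+\mathcal O(r)$.

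2. In terms of $\kappa_1$, the same theorems show that the worst-case size has order $r+\sqrt r\,\kappa_1^{1/4}$. For time-invariant parabolic problems with distributed control, $\kappa_1=\mathcal O(1/\alpha)$ uniformly in the mesh (Theorem 6.1).

3. For unconstrained problems, $k=2r+1$ and one random snapshot give linear convergence for every $\kappa$ (Theorem 5.2). For parabolic problems with distributed control on a fixed horizon, relative accuracy $\epsilon$ takes $\mathcal O(\alpha^{-3/4}\log(1/(\alpha\epsilon)))$ state and adjoint solves as $\alpha\to0$, uniformly in the mesh. Theorem 5.4 gives linear convergence for a class of nonlinear problems.

All of the convergence theorems also allow an optimal state that is only approximately of rank $r$. To our knowledge, they are the first guarantees for trajectory sketching in which the approximation error of the optimal state replaces that of the iterates.

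Several ingredients are borrowed. The sketch and its error bound come from [17]. Correcting a low-rank approximation by sampling the remainder is the principle behind Hutch++ [12]; see also [16]. Linear convergence when the noise vanishes at the solution is standard [14]. The accelerated iteration and its potential function are due to Jain et al. [9].

**1.3. Outline.** Section 2 fixes notation, and section 3 analyzes the bias of the sketch. Section 4 proves the thresholds. Section 5 introduces the snapshot correction, and section 6 evaluates the constants for parabolic equations. The paper is theoretical and reports no experiments.

## 2. Problem formulation.

We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a trajectory, and the operator norm of a linear map such as $A_n$ or $B_n$. For positive definite $H$, we set $\|x\|_H^2=\langle x,Hx\rangle$. Singular values are listed in decreasing order. The tail energy

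$$\tau_j(X):=\Big(\sum_{i\ge j}\sigma_i(X)^2\Big)^{1/2}$$

is the distance from $X$ to the matrices of rank less than $j$.

The state is an affine function $U(Z)=SZ+U(0)$ of the control. The reduced objective and its gradient are

$$F(Z)=\tfrac12\|U(Z)-W\|^2+\tfrac\alpha2\|Z\|^2,\qquad\nabla F(Z)=\alpha Z+S^*(U(Z)-W).$$

The Hessian is $H=\alpha I+S^*S$, with norm $L=\alpha+\|S\|^2$. Applying $S^*$ takes one adjoint solve: the columns of $S^*X$ are $B_n^\top\lambda_n$, where $\lambda_N=x_N$ and $\lambda_n=A_{n+1}^\top\lambda_{n+1}+x_n$.

Let $Z^\star$ solve (1.1), and let $U^\star=U(Z^\star)$. Throughout, we fix integers $r\ge1$ and $k\ge2r+1$, assume $2k+1\le\min\{M,N\}$, and write

$$\ell:=k-r-1\ge r,\qquad\tau_\star:=\tau_{r+1}(U^\star).$$

Our two condition numbers are

$$\kappa:=\frac{\|S\|^2}\alpha,\qquad\kappa_1:=\frac{\Lambda^2}\alpha,\qquad\text{where}\quad\Lambda:=\max_{j\ge1}\ \max_{\|Z\|=1}\ j\,\tau_j(SZ).$$

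The constant $\Lambda$ is always finite. It is moderate when the time derivative of the state is bounded by the control, as in section 6.

## 3. The bias of the sketch.

We use the sketch of [13, 17]. Put $s=2k+1$, and draw independent standard Gaussian matrices $\Upsilon\in\mathbb R^{k\times M}$, $\Omega\in\mathbb R^{k\times N}$, $\Phi\in\mathbb R^{s\times M}$, and $\Psi\in\mathbb R^{s\times N}$. The products $\Upsilon U$, $U\Omega^\top$, and $\Phi U\Psi^\top$ are accumulated during the forward solve. Let $Q$ and $P$ be the orthonormal factors in thin QR factorizations of $U\Omega^\top$ and $(\Upsilon U)^\top$. The reconstruction is

$$\widehat U:=QCP^\top,\qquad C:=(\Phi Q)^\dagger(\Phi U\Psi^\top)((\Psi P)^\dagger)^\top.$$

As in [13], we do not count the Gaussian matrices as storage, since they can be regenerated from a seed.

**Lemma 3.1** ([17, Lemma A.4 and Theorem 5.1]). *For every $U$,*

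$$\mathbf E[C\mid\Upsilon,\Omega]=Q^\top UP,\qquad\mathbf E\|U-\widehat U\|^2\le6\,\tau_{r+1}(U)^2.$$

The tail energy is 1-Lipschitz. For $U=U(Z)$, it follows that

$$\mathbf E\|U-\widehat U\|^2\le12\big(\|S(Z-Z^\star)\|^2+\tau_\star^2\big).\tag{3.1}$$

**3.1. The mean reconstruction.** Define $\mathcal M(U):=\mathbf E\,\widehat U$. If $\operatorname{rank}U\le k$, then $\mathcal M(U)=U$. Otherwise, the sketch shrinks the singular values. Expected random projectors are known to resemble ridge filters [5, 6]. We need a one-sided bound that holds for every spectrum, and we include its short proof.

**Lemma 3.2.** *Let $U=\sum_i\sigma_ix_iy_i^\top$ be a compact singular value decomposition with more than $k$ terms, and put $\tau=\tau_{r+1}(U)$. Then*

$$\mathcal M(U)=\sum_i\sigma_ip_i^2\,x_iy_i^\top,$$

*where, for independent standard Gaussian vectors $g_j\in\mathbb R^k$,*

$$1-p_i=\mathbf E\min_{a\in\mathbb R^k}\Big\{(1-g_i^\top a)^2+\sigma_i^{-2}\sum_{j\ne i}\sigma_j^2(g_j^\top a)^2\Big\}.\tag{3.2}$$

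*The numbers $p_i\in[0,1]$ are nonincreasing in $i$, sum to $k$, and depend continuously on the positive numbers $\sigma_j$. Moreover,*

$$p_i\ge\frac{\ell_i\sigma_i^2}{\ell_i\sigma_i^2+\tau^2},\qquad\ell_i:=\begin{cases}\ell,&i\le r,\\ \ell-1,&i>r.\end{cases}\tag{3.3}$$

*Proof.* Lemma 3.1 and independence give $\mathcal M(U)=\mathbf E[QQ^\top]\,U\,\mathbf E[PP^\top]$. Set $g_j=\Omega y_j$. In the basis $\{x_j\}$, the range of $Q$ consists of the vectors $(\sigma_jg_j^\top a)_j$. The law of $g_j$ is invariant under a sign change, so $\mathbf E[QQ^\top]$ is diagonal in this basis. Call its entries $p_i$.

The number $1-p_i$ is the expected squared distance from $x_i$ to the range of $Q$. Rescaling $a$ gives (3.2). The same calculation applies to $P$ in the basis $\{y_j\}$. The sum of the $p_i$ is the trace of a rank-$k$ projector, and continuity follows by dominated convergence.

By (3.2), $p_i$ is nondecreasing in $\sigma_i$ and nonincreasing in every other $\sigma_j$. Exchanging $\sigma_i$ and $\sigma_j$ therefore shows that $p_i\ge p_j$ when $\sigma_i\ge\sigma_j$.

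To prove (3.3), we may assume $\ell_i>0$. Let $h$ be the component of $g_i$ orthogonal to $\{g_j:j\le r,\ j\ne i\}$. Then $\|h\|^2$ is chi-squared with $\ell_i+2$ degrees of freedom, so $\mathbf E\|h\|^{-2}=1/\ell_i$. Substitute $a=th/\|h\|^2$ in (3.2). The vectors $g_j$ with $j>r$ and $j\ne i$ are independent of $h$, and hence

$$1-p_i\le(1-t)^2+\frac{t^2\tau^2}{\ell_i\sigma_i^2}.$$

Minimizing over $t$ completes the proof. ∎

**3.2. Monotonicity about a low-rank matrix.** For optimization, $\mathcal M(U)$ need not be close to $U$. It is enough that $\mathcal M(U)-U^\star$ does not point too strongly against $U-U^\star$. The next result quantifies this property. Its role is similar to that of relative concavity in [10].

The constant $c_\star$ arises from the maximum

$$\max_{0\le p\le1}p(1-p)(1+p)^2=\frac{107+51\sqrt{17}}{512}=\frac4{c_\star},\tag{3.4}$$

which is attained at the root $p_0=(1+\sqrt{17})/8$ of $1+p-4p^2=0$.

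**Proposition 3.3.** *Let $\delta=r/(c_\star\ell)$ and $j_0=\lfloor\ell^{3/2}/(6\sqrt r)\rfloor$. For every $U$ and every $V$ of rank at most $r$,*

$$\langle\mathcal M(U)-V,\,U-V\rangle\ge-\delta\min\big\{\tau_{r+1}(U)^2,\ 2\tau_{r+j_0+1}(U)^2\big\}.$$

*Proof.* The left side is nonnegative if $\operatorname{rank}U\le k$. Otherwise, use the notation of Lemma 3.2. The singular values $\sigma_i(1+p_i^2)/2$ of $(U+\mathcal M(U))/2$ are in decreasing order. The Eckart–Young theorem gives

$$\begin{aligned}\langle\mathcal M(U)-V,U-V\rangle&=\Big\|V-\frac{U+\mathcal M(U)}2\Big\|^2-\frac14\|U-\mathcal M(U)\|^2\\&\ge\sum_{i>r}\sigma_i^2p_i^2-\frac14\sum_{i\le r}\sigma_i^2(1-p_i^2)^2.\end{aligned}\tag{3.5}$$

Fix $i\le r$, and let $p$ be the lower bound in (3.3). Then $\sigma_i^2=\tau^2p/(\ell(1-p))$, so

$$\sigma_i^2(1-p_i^2)^2\le\frac{\tau^2}\ell\,p(1-p)(1+p)^2\le\frac{4\tau^2}{c_\star\ell}.$$

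The negative term in (3.5) is thus at least $-\delta\tau^2$. This proves the claim when $\tau^2\le2\tau_{r+j_0+1}(U)^2$.

In the remaining case, $j_0\ge1$, hence $\ell\ge2$, and

$$\sum_{r<i\le r+j_0}\sigma_i^2\ge\tau^2/2.$$

The function $x^3/(1+x)^2$ is increasing and convex for $x\ge0$; its second derivative is $6x/(1+x)^4$. Apply (3.3), the bound $\ell-1\ge\ell/2$, and Jensen's inequality to these $j_0$ singular values. We obtain

$$\sum_{i>r}\sigma_i^2p_i^2\ge\frac{\tau^2}2\Big(1+\frac{4j_0}\ell\Big)^{-2}\ge\frac{9r}{50\ell}\tau^2\ge\delta\tau^2,$$

because $1+4j_0/\ell\le\frac53\sqrt{\ell/r}$. The right side of (3.5) is then nonnegative. ∎

## 4. The fixed-rank method.

For problem (1.1), Algorithm 4.3 of [13] draws a new sketch of $U(Z)$ and returns

$$\widehat g(Z):=\alpha Z+S^*(\widehat U-W).$$

We study the projected gradient iteration

$$Z^{(t+1)}=\operatorname{Proj}_{\mathcal C}\big(Z^{(t)}-\eta_t\,\widehat g(Z^{(t)})\big)\tag{4.1}$$

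with deterministic steps $\eta_t$. Each iteration uses one state solve, one adjoint solve, and $\mathcal O(k(M+N)+mN)$ storage.

Write $\xi=Z-Z^\star$ and $\Delta=\widehat g(Z)-\nabla F(Z^\star)$. Since $\Delta=H\xi+S^*(\widehat U-U)$, inequality (3.1) yields

$$\mathbf E\|\Delta\|^2\le26L^2\|\xi\|^2+24L\tau_\star^2.\tag{4.2}$$

**4.1. Convergence below the threshold.** The control penalty absorbs the defect in Proposition 3.3 once the sketch is large enough.

**Theorem 4.1** (convergence of the fixed-rank method). *Suppose that*

$$\vartheta:=\min\Big\{\frac{r\kappa}{c_\star\ell},\ \frac{12r^2\kappa_1}{\ell^4}\Big\}<1.$$

*Put $\mu=(1-\vartheta)\alpha$, and let $0<\eta_t\le\mu/(52L^2)$. From any starting point, the iterates (4.1) satisfy*

$$\mathbf E\|Z^{(t)}-Z^\star\|^2\le\exp\Big(-\frac\mu2\sum_{j<t}\eta_j\Big)\|Z^{(0)}-Z^\star\|^2+\frac{94L}{\mu^2}\tau_\star^2.$$

*In particular, if $\operatorname{rank}U^\star\le r$, a constant step gives linear convergence to $Z^\star$ in mean square.*

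*Proof.* Fix $Z$, and let $V$ be a best rank-$r$ approximation of $U^\star$. Put $R=U^\star-V$, so that $\|R\|=\tau_\star$ and $U=V+R+S\xi$. Then

$$\tau_{r+1}(U)\le\|U-V\|\le\|S\|\|\xi\|+\tau_\star,\qquad\tau_{r+j_0+1}(U)\le\frac{\Lambda\|\xi\|}{j_0+1}+\tau_\star.$$

We have $2\delta\le1$ and $2\delta/(j_0+1)^2\le12r^2/\ell^4$. Proposition 3.3 therefore gives

$$\langle\mathcal M(U)-V,U-V\rangle\ge-\big(\sqrt{\vartheta\alpha}\,\|\xi\|+\tau_\star\big)^2.$$

By Lemma 3.1, $\|\mathcal M(U)+U-2V\|\le(2+\sqrt6)\|U-V\|\le5\|U-V\|$. Using $2\sqrt\alpha+5\|S\|\le6\sqrt L$, we find

$$\begin{aligned}\langle\mathcal M(U)-U^\star,S\xi\rangle&=\langle\mathcal M(U)-V,U-V\rangle-\langle R,\mathcal M(U)+U-2V\rangle+\tau_\star^2\\&\ge-\vartheta\alpha\|\xi\|^2-6\sqrt L\,\|\xi\|\tau_\star-5\tau_\star^2.\end{aligned}$$

Now $\mathbf E\langle\Delta,\xi\rangle=\alpha\|\xi\|^2+\langle\mathcal M(U)-U^\star,S\xi\rangle$. Young's inequality and $\mu\le L$ give

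$$\mathbf E\langle\Delta,\xi\rangle\ge\frac\mu2\|\xi\|^2-\frac{23L}\mu\tau_\star^2.\tag{4.3}$$

The projection is nonexpansive, and $Z^\star=\operatorname{Proj}_{\mathcal C}(Z^\star-\eta\nabla F(Z^\star))$ for every $\eta>0$. By (4.2), (4.3), and the bound on the step, the next error $\xi^+$ satisfies

$$\mathbf E\|\xi^+\|^2\le\mathbf E\|\xi-\eta\Delta\|^2\le\Big(1-\frac{\eta\mu}2\Big)\|\xi\|^2+\frac{47\eta L}\mu\tau_\star^2.$$

The result follows by induction. ∎

**4.2. Failure above the threshold.** Both terms in $\vartheta$ have the correct order, and the constant $c_\star$ cannot be increased. The example is a periodic transport equation in which a scalar control excites many Fourier modes at once.

**Theorem 4.2** (spurious equilibria). *Given $r\ge1$ and $k\ge2r+1$, prescribe either a value $\kappa>1+c_\star k/r$ or a value $\kappa_1\ge660k^4/r^2$. There is an unconstrained problem (1.1) with that value, with $m=1$, orthogonal $A_n$, and $\operatorname{rank}U^\star=r$, such that the following hold.*

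1. *The expected sketched gradient vanishes at a control other than $Z^\star$.*

2. *There are a starting point and a constant $C_0$ such that, for all steps $0<\eta_t\le\alpha/(52L^2)$, the iterates (4.1) satisfy*
$$\mathbf P\big\{\|Z^{(t)}-Z^\star\|\ge\tfrac12\ \text{for all }t\big\}\ge1-C_0\sum_t\eta_t^2.$$

*Proof.* We first construct the problem. Let $\rho>k+1$ be an even integer, to be chosen below, and let $M=N$ be a sufficiently large odd integer. Choose mutually orthogonal real circulant orthogonal projectors $\Pi_1$ and $\Pi_2$ of ranks $r$ and $\rho$. They are obtained from disjoint sets of conjugate pairs of Fourier modes, with the constant mode added to $\Pi_1$ if $r$ is odd. Set

$$k'=\frac{k\rho}{\rho-k-1},\qquad\sigma^2=\frac{p_0}{(1-p_0)k'},\qquad a=\frac\sigma2(1-p_0^2),$$

$$V=(\sigma-a)\Pi_1,\qquad D=a\Pi_1+\rho^{-1/2}\Pi_2.$$

By (3.4), $a^2=1/(c_\star k')$. Also, $\|D\|^2=1+ra^2$.

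Let every $A_n$ equal the cyclic shift $A$, and let $\mathbf e_1$ be the first unit vector. Take $u_0=A^{-1}V\mathbf e_1$, $B_1=D\mathbf e_1$, $B_n=0$ for $n>1$, $b_n=0$, and $W=V$. Since $V$ and $D$ are circulant, $U(Z)=V+z_1D$. Hence $Z^\star=0$, $U^\star=V$, and $\|S\|=\|D\|$.

Controls of the form $(z,0,\dots,0)$ keep this form under (4.1). The first component of their expected sketched gradient is

$$G(z)=\alpha z+\langle\mathcal M(V+zD)-V,D\rangle,$$

and the other components vanish.

Next, we arrange that $G(1)<0$. Lemma 3.2 and symmetry give

$$\mathcal M(V+D)=\sigma p^2\Pi_1+\rho^{-1/2}\tilde p^2\Pi_2,\qquad\tilde p\le k/\rho.$$

To bound $p$, keep only the terms belonging to $\Pi_2$ in the sum in (3.2). Let $\Gamma=\sum_jg_jg_j^\top$, summed over those $\rho$ indices. This Wishart matrix has $\mathbf E\,\Gamma^{-1}=I/(\rho-k-1)$. Carrying out the minimization and applying Jensen's inequality gives

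$$1-p\ge\mathbf E\frac1{1+\sigma^2\rho\,g_i^\top\Gamma^{-1}g_i}\ge\frac1{1+\sigma^2k'}=1-p_0.$$

Since $\sigma p_0^2-(\sigma-a)=-a$, we conclude that

$$G(1)\le\alpha-\frac r{c_\star k'}+\frac{k^2}{\rho^2}.\tag{4.4}$$

If $\kappa$ is prescribed, take $\alpha=\|D\|^2/\kappa$. As $\rho\to\infty$, the right side of (4.4) tends to

$$\frac1\kappa\Big(1+\frac r{c_\star k}\Big)-\frac r{c_\star k}<0.$$

A sufficiently large $\rho$ therefore works.

If $\kappa_1$ is prescribed, choose an even $\rho$ between $6k^{3/2}/\sqrt r$ and $7k^{3/2}/\sqrt r$. Then $\rho\ge8k$ and $k'\le6k/5$, so

$$G(1)\le\alpha-\frac r{8k}+\frac r{36k}<\alpha-\frac r{11k}.$$

Because $D$ has rank $r+\rho$, we have $\Lambda^2\le(r+\rho)^2\|D\|^2\le60k^3/r$. The choice $\alpha=\Lambda^2/\kappa_1$ is thus at most $r/(11k)$, and again $G(1)<0$.

We now deduce the two assertions. Lemma 3.2 shows that $\langle\mathcal M(U),U\rangle\ge0$ and $\|\mathcal M(U)\|\le\|U\|$. For some constant $C_1$ and all real $z$, it follows that

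$$zG(z)\ge\alpha z^2-2\|V\|\,\|V+zD\|\ge\frac\alpha2z^2-C_1.\tag{4.5}$$

The function $G$ is continuous for $z>0$, so it has a zero in $(1,\infty)$. This proves the first assertion.

Start the iteration at $z^{(0)}=1$. By (4.2) and (4.5),

$$\mathbf E(z^{(t+1)})^2\le(1-\alpha\eta_t/2)\,\mathbf E(z^{(t)})^2+2C_1\eta_t.$$

The second moments are therefore bounded by $C_2=\max\{1,4C_1/\alpha\}$. Choose $h\in(0,1/2)$ such that $G<0$ on $[1-h,1]$. Let $t_h$ be the first time at which $z^{(t)}<1-h$, and define $\psi(z)=\max\{1-z,0\}^2$.

The derivative $\psi'$ is 2-Lipschitz, and $\psi'G\ge0$ on $[1-h,\infty)$. Expanding $\psi$ at each step before $t_h$ and using (4.2) gives

$$h^2\,\mathbf P\{t_h\le t\}\le\mathbf E\,\psi\big(z^{(\min\{t,t_h\})}\big)\le26L^2C_2\sum_j\eta_j^2.$$

Letting $t\to\infty$ proves the second assertion. ∎

*Remark* 4.3. Consider the steps $\eta_t=\eta_0/(t+1)$ with small $\eta_0$, and suppose $\operatorname{rank}U^\star\le r$. The method converges on every problem with $\kappa<c_\star(k-r-1)/r$. For each $\kappa>1+c_\star k/r$, it fails with high probability on some problem. These two values differ by less than 14, whatever $k$ and $r$ are. Theorem 4.2 does not exclude an eventual escape under a constant step.

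## 5. Sketching with snapshots.

The failure in Theorem 4.2 is caused by bias: a long tail of small singular values makes the sketch shrink the large ones. We now remove this bias at a cost that does not grow with $N$.

**5.1. An unbiased gradient.** Algorithm 5.1 keeps a few exact columns and uses them to estimate what the sketch has missed. Here $\mathbf e_n$ is the $n$th unit vector in $\mathbb R^N$.

---

**Algorithm 5.1** Sketched gradient with snapshots.

**Input:** Control $Z$, sketch size $k$, and number of snapshots $q\ge1$
**Output:** Unbiased gradient estimate $\widetilde g(Z)$
**Storage:** $\mathcal O(k(M+N)+qM+mN)$

1. Draw a new sketch and independent uniform indices $n_1,\dots,n_q\in\{1,\dots,N\}$.
2. Solve the state equation, updating the sketch and saving $u_{n_1},\dots,u_{n_q}$.
3. Define, in factored form, $\widetilde U=\widehat U+\frac Nq\sum_{j=1}^q(u_{n_j}-\widehat u_{n_j})\mathbf e_{n_j}^\top$.
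4. Return $\widetilde g(Z)=\alpha Z+S^*(\widetilde U-W)$, using one adjoint solve.

---

The correction has weight $N/q$, so $\widetilde U$ may be a much worse approximation than $\widehat U$. The adjoint solve, however, integrates this correction in time. To measure the effect, let $S_nZ$ be the $n$th column of $SZ$, and define

$$\gamma:=N\max_n\|S_n\|^2,\qquad\nu:=N\max_n\|S_nH^{-1/2}\|^2.$$

Fix any numbers $L_q\ge L+12\gamma/q$ and $\nu_q\ge1+12\nu/q$.

**Lemma 5.1.** *Suppose that (1.1) is unconstrained, and let $\xi=Z-Z^\star$. Then $\mathbf E\,\widetilde g(Z)=H\xi$, and*

$$\mathbf E\|\widetilde g(Z)\|^2\le L_q(\|\xi\|_H^2+\tau_\star^2),\qquad\mathbf E\|\widetilde g(Z)\|_{H^{-1}}^2\le\nu_q(\|\xi\|_H^2+\tau_\star^2).$$

*Proof.* Condition on $\widehat U$. For a uniform index $n$, the vector $NS_n^*(u_n-\widehat u_n)$ has mean $S^*(U-\widehat U)$. Its second moment is at most $\gamma\|U-\widehat U\|^2$ in the Euclidean norm and at most $\nu\|U-\widehat U\|^2$ in the $H^{-1}$ norm.

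The error $\widetilde g(Z)-H\xi$ is an average of $q$ independent centered copies of this vector. Now apply (3.1), together with $\|S\xi\|^2\le\|\xi\|_H^2$ and $\|H\xi\|^2\le L\|\xi\|_H^2$. ∎

**5.2. An accelerated method.** Lemma 5.1 bounds the noise by the optimality gap and the tail energy of $U^\star$. These bounds have the form needed by the accelerated stochastic method of [9]. Choose $\omega\in(0,1]$, and set

$$\eta=\frac\omega{2L_q},\qquad\theta=\frac\omega2\sqrt{\frac\alpha{L_q\nu_q}}.$$

Starting from $x_0=v_0=Z^{(0)}$, iterate

$$\begin{aligned}y_t&=(x_t+\theta v_t)/(1+\theta),\qquad g_t=\widetilde g(y_t),\\x_{t+1}&=y_t-\eta g_t,\\v_{t+1}&=(1-\theta)v_t+\theta y_t-(\theta/\alpha)g_t.\end{aligned}\tag{5.1}$$

After $J\ge1$ iterations, return the weighted average $\bar Z$ of $y_0,\dots,y_{J-1}$, with weights proportional to $(1-\theta)^{J-1-t}$. This average can be updated as the iteration runs.

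**Theorem 5.2** (convergence without a threshold). *For every unconstrained problem (1.1), every $k\ge2r+1$, and every $q\ge1$,*

$$\mathbf E\,F(\bar Z)-F(Z^\star)\le\frac\omega2\tau_\star^2+\frac{4L_q}{\omega\alpha}\,e^{-\theta J}\big(F(Z^{(0)})-F(Z^\star)\big).$$

*Proof.* Translate the controls so that $Z^\star=0$, and define

$$\mathcal P_t=\|x_t\|^2+\alpha\|v_t\|_{H^{-1}}^2.$$

Condition on the current iterates and drop the index $t$. Put $w=(1-\theta)v+\theta y$. Our parameters satisfy $\eta^2L_q+\theta^2\nu_q/\alpha=\omega\eta$. Lemma 5.1 therefore gives

$$\mathbf E\,\mathcal P^+\le\|y\|^2+\alpha\|w\|_{H^{-1}}^2-2\theta\langle w,y\rangle-2\eta\|y\|_H^2+\omega\eta(\|y\|_H^2+\tau_\star^2).$$

By convexity and $H\succeq\alpha I$,

$$\alpha\|w\|_{H^{-1}}^2\le(1-\theta)\alpha\|v\|_{H^{-1}}^2+\theta\|y\|^2.$$

The definition of $y$ implies $\theta w=\theta y+(1-\theta)(y-x)$. Hence

$$-2\theta\langle w,y\rangle\le-2\theta\|y\|^2+(1-\theta)(\|x\|^2-\|y\|^2).$$

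When we combine these inequalities, the terms in $\|y\|^2$ cancel. We are left with

$$\mathbf E\,\mathcal P^+\le(1-\theta)\mathcal P-\eta\|y\|_H^2+\omega\eta\tau_\star^2.$$

Sum over $t$ with weights $(1-\theta)^{J-1-t}$, whose total is at least one. Jensen's inequality yields

$$\mathbf E\|\bar Z\|_H^2\le\omega\tau_\star^2+(1-\theta)^J\mathcal P_0/\eta.$$

Finally, $\mathcal P_0\le2\|Z^{(0)}\|_H^2/\alpha$ and $F(Z)-F(Z^\star)=\frac12\|Z\|_H^2$. ∎

For $\omega=1$, the limiting value of $\mathbf E\|U(\bar Z)-U^\star\|^2$ is at most $\tau_\star^2$. The state of the computed control is thus asymptotically as accurate as the best rank-$r$ approximation of $U^\star$, with no factor depending on $\alpha$. A smaller $\omega$ lowers this error at the cost of more iterations and no additional memory.

**Corollary 5.3.** *Suppose also that $\|A_n\|\le1$ and $\|B_n\|\le\beta/N$ for all $n$. Put $\bar\kappa=\max\{1,\beta^2/\alpha\}$. Then we may take $L_q=14\alpha\bar\kappa$ and $\nu_q=1+12\sqrt{\bar\kappa}/q$. With $\omega=1$ and $\epsilon\in(0,1)$,*

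$$J=\mathcal O\Big(\Big(\bar\kappa^{1/2}+\frac{\bar\kappa^{3/4}}{\sqrt q}\Big)\log\frac{2\bar\kappa}\epsilon\Big)$$

*iterations give $\mathbf E\,F(\bar Z)-F(Z^\star)\le\frac12\tau_\star^2+\epsilon\,(F(Z^{(0)})-F(Z^\star))$. The implied constant is absolute.*

*Proof.* Let $d_n=S_nZ$, so that $d_0=0$ and $d_n=A_nd_{n-1}+B_nz_n$. Then $\|d_n\|\le\beta\|Z\|/\sqrt N$, which gives $\|S\|^2\le\gamma\le\beta^2$. Moreover,

$$\|d_{n-1}\|^2\ge\|d_n-B_nz_n\|^2\ge\|d_n\|^2-\frac{2\beta}N\|d_n\|\|z_n\|.$$

Summing over time gives

$$N\|d_n\|^2\le2\beta\|SZ\|\|Z\|\le\frac\beta{\sqrt\alpha}\|Z\|_H^2.$$

Thus $\nu\le\sqrt{\bar\kappa}$, and Theorem 5.2 applies. ∎

One snapshot gives the exponent $3/4$, compared with the exponent one for gradient descent with exact gradients. Taking $q=\lceil\sqrt{\bar\kappa}\rceil$ gives the usual accelerated exponent $1/2$. Note that $\bar\kappa\ge\kappa$, and the gap can be large for dissipative systems on long horizons. We do not know whether $3/4$ is optimal with $\mathcal O(r)$ stored states.

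**5.3. Nonlinear dynamics.** Now consider

$$u_n=\phi_n(u_{n-1})+B_nz_n,\qquad F(Z)=\sum_{n=1}^Nf_n(u_n)+\frac\alpha2\|Z\|^2,\qquad Z\in\mathcal C,\tag{5.2}$$

with continuously differentiable $\phi_n$ and $f_n$. We define $Z^\star$, $U^\star$, and $\tau_\star$ as before.

**Assumption 1.** *The objective $F$ is $\mu$-strongly convex on $\mathcal C$, and its gradient is $L$-Lipschitz there. In addition, there is a constant $K$ such that, for all $n$, $u$, and $u'$:*

1. *$\|B_n\|\le K/N$ and $\|\phi_n'(u)\|\le1+K/N$;*
2. *$\|\phi_n'(u)-\phi_n'(u')\|\le(K/N)\min\{1,\|u-u'\|\}$;*
3. *$\nabla f_n$ is $K$-Lipschitz, and $\|\nabla f_n(u_n(Z))\|\le K$ for $Z\in\mathcal C$.*

The factors $1/N$ represent the time step. These global bounds do not cover the Navier–Stokes example in [13].

Write the adjoint equation as $\lambda_n=a_n(u_n,\lambda_{n+1})$, where $\lambda_{N+1}=0$ and

$$a_n(u,\lambda):=\nabla f_n(u)+\phi_{n+1}'(u)^\top\lambda.$$

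The last term is omitted for $n=N$. Fix $1\le q\le N$, and save each state independently with probability $q/N$. Let $\iota_n$ indicate whether $u_n$ was saved. The expected number of snapshots is $q$. Starting from $\widetilde\lambda_{N+1}=0$, compute

$$\widetilde\lambda_n=a_n(\widehat u_n,\widetilde\lambda_{n+1})+\frac Nq\iota_n\big[a_n(u_n,\widetilde\lambda_{n+1})-a_n(\widehat u_n,\widetilde\lambda_{n+1})\big],\tag{5.3}$$

and let $\widetilde g$ have columns $\alpha z_n+B_n^\top\widetilde\lambda_n$.

**Theorem 5.4.** *Under Assumption 1, there is a constant $C_K$, depending only on $K$, with the following property. Run (4.1) from $Z^{(0)}\in\mathcal C$ with the gradient estimate (5.3) and a constant step $0<\eta\le\mu/(L^2+C_K/q)$. Then*

$$\mathbf E\|Z^{(t)}-Z^\star\|^2\le(1-\eta\mu)^t\|Z^{(0)}-Z^\star\|^2+\frac{C_K\eta}{q\mu}\tau_\star^2.$$

*Proof.* Fix $Z\in\mathcal C$, and condition on $\widehat U$. Put $\chi_n=N\iota_n/q-1$ and $\varepsilon_n=\widetilde\lambda_n-\lambda_n$. Then

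$$\varepsilon_n=\phi_{n+1}'(u_n)^\top\varepsilon_{n+1}+\chi_nR_n,$$

where $R_n$ is the bracket in (5.3). The variable $\chi_n$ has mean zero and variance at most $N/q$, and it is independent of $(\varepsilon_{n+1},R_n)$. By backward induction, $\mathbf E\,\varepsilon_n=0$. Thus $\widetilde g$ is unbiased.

Assumption 1 gives $\|\lambda_n\|\le NKe^K$. With $K_1=K+K^2e^K$, it follows that

$$\|R_n\|\le K_1\|u_n-\widehat u_n\|+\frac KN\|\varepsilon_{n+1}\|.$$

Consequently,

$$\mathbf E\|\varepsilon_n\|^2\le\Big[\Big(1+\frac KN\Big)^2+\frac{2K^2}{qN}\Big]\mathbf E\|\varepsilon_{n+1}\|^2+\frac{2K_1^2N}q\|u_n-\widehat u_n\|^2.$$

Iterating this bound and using $\|B_n\|\le K/N$ gives

$$\mathbf E\|\widetilde g-\nabla F(Z)\|^2\le\frac{2K^2K_1^2e^{2K+2K^2}}q\|U-\widehat U\|^2.$$

The state recursion also gives $\|U(Z)-U^\star\|\le Ke^K\|\xi\|$, where $\xi=Z-Z^\star$. Averaging over the sketch and applying Lemma 3.1, we obtain a constant $C_K$ for which

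$$\mathbf E\|\widetilde g-\nabla F(Z)\|^2\le\frac{C_K}q(\|\xi\|^2+\tau_\star^2).$$

Nonexpansiveness of the projection, unbiasedness, and strong convexity now yield

$$\mathbf E\|\xi^+\|^2\le\big(1-2\eta\mu+\eta^2(L^2+C_K/q)\big)\|\xi\|^2+\eta^2C_K\tau_\star^2/q.$$

The first coefficient is at most $1-\eta\mu$, and the result follows by induction. ∎

## 6. Optimal control of linear parabolic PDEs.

We finish with the parabolic problems of [13, section 5], restricted to controls distributed on a subdomain. Suppose that the spatial bilinear form is bounded with constant $\varepsilon_0$ and coercive with constant $\varepsilon_1>0$ in the same Hilbert norm, uniformly on $[0,T]$. Galerkin finite elements and implicit Euler with step $\delta t=T/N$ give

$$(\mathbf M+\delta t\,\mathbf K_n)\mathbf u_n=\mathbf M\mathbf u_{n-1}+\delta t(\mathbf b_n+\mathbf B\mathbf z_n).$$

The objective is $\frac{\delta t}2\sum_n(\|\mathbf u_n-\mathbf w_n\|_{\mathbf M}^2+\alpha\|\mathbf z_n\|_{\mathbf R}^2)$, where $\mathbf M$ and $\mathbf R$ are the state and control mass matrices.

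Set $u_n=\mathbf M^{1/2}\mathbf u_n$ and $z_n=\mathbf R^{1/2}\mathbf z_n$, and divide the objective by $\delta t$. We sketch the state in these coordinates. The problem takes the form (1.1), with

$$A_n=(I+\delta tK_n)^{-1},\qquad B_n=\delta t\,A_nB,$$

where $K_n=\mathbf M^{-1/2}\mathbf K_n\mathbf M^{-1/2}$ and $B=\mathbf M^{-1/2}\mathbf B\mathbf R^{-1/2}$.

**Theorem 6.1.** *For this problem, $\|A_n\|\le1$ and $\|B_n\|\le T/N$. If the bilinear form is independent of time, then also*

$$\Lambda\le(1+\varepsilon_0/\varepsilon_1)\,T.$$

*Proof.* Coercivity gives $\|A_n\|<1$. The Cauchy–Schwarz inequality in $L^2$ gives $\|B\|\le1$. This proves the first two bounds.

Suppose now that $K_n=K$, and put $c=1+\varepsilon_0/\varepsilon_1$. Extend $z_n$ by zero to all integers $n$. Extend $d_n=S_nZ$ by zero for $n\le0$ and by the recursion

$$d_n-d_{n-1}+\delta tKd_n=\delta tBz_n$$

for $n>N$. The resulting sequence is square summable. Its Fourier transform $\check d$ satisfies $(\zeta I+\delta tK)\check d=\delta tB\check z$, where $|\zeta-1|=1$ and hence $\operatorname{Re}\zeta\ge0$.

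Where $\check d\ne0$, put $w=\delta t\,\check d^*K\check d/\|\check d\|^2$. Then $|\zeta+w|\,\|\check d\|\le\delta t\|\check z\|$. Boundedness and coercivity give

$$|w|\le(\varepsilon_0/\varepsilon_1)\operatorname{Re}w\le(\varepsilon_0/\varepsilon_1)|\zeta+w|.$$

Thus $|\zeta|\le c|\zeta+w|$, and Parseval's identity yields

$$\sum_n\|d_n-d_{n-1}\|^2\le c^2\delta t^2\|Z\|^2.$$

For $j\le N$, split $\{0,\dots,N\}$ into at most $j$ consecutive blocks, each with at most $\lfloor N/j\rfloor+1$ elements. Replace each $d_n$ with the first vector in its block. Since $d_0=0$, the resulting matrix has rank less than $j$. The Cauchy–Schwarz inequality within each block gives

$$\tau_j(SZ)^2\le\Big(\frac Nj\Big)^2\sum_n\|d_n-d_{n-1}\|^2\le\frac{c^2T^2}{j^2}\|Z\|^2.$$

For $j>N$, the tail energy is zero. ∎

In the time-invariant case, Theorem 4.1 therefore applies to the fixed-rank method, with $\vartheta\le3/4$, as soon as

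$$k\ge r+1+\max\Big\{r,\ 2\sqrt{r(1+\varepsilon_0/\varepsilon_1)T}\;\alpha^{-1/4}\Big\}.$$

Convex control constraints are allowed in this statement. Without constraints, Corollary 5.3 applies with $\beta=T$, $k=2r+1$, and one snapshot, even when the coefficients depend on time. In both cases, the bounds on the sketch size and the convergence rate are independent of $M$ and $N$, and the only low-rank approximation error that appears is that of the optimal state.
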